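\documentclass{amsart}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{mathrsfs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\T}{\mathcal T}
\newcommand{\Sc}{\mathcal S}
\newcommand{\EE}{{\mathbb E}}
\newcommand{\D}{{\mathscr D}}

\title[Rate classes and pairwise comparisons]{How many rate classes does it take to hide a phylogeny from pairwise comparisons?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Steel showed that two trees with gamma-distributed rates across sites can differ in one split and yet give the same distribution of states for every pair of taxa. We ask how much of an $n$-leaf tree can be lost in this way when one tree has gamma rates and the other has $K$ rate classes, with freely chosen rates, weights and positive branch lengths. Under the equal input model, and for gamma shape parameters $1,\frac12,\frac13,\ldots$, there is a sharp threshold at $K=\log_4 n$. Below it the two trees must share almost all of their splits, and above it they can share almost none. For every shape parameter and every fixed $\delta>0$, the smallest possible number of shared splits, plus one, has order exactly $n/K$ when $(1+\delta)\log_4 n\le K\le n$. Also, for any fixed time-reversible rate matrix, $O(\log n)$ classes suffice to confuse two trees that agree on asymptotically no more quartets than two random trees do. The examples use specially chosen trees, with some very short or very long branches.
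\end{abstract}
\maketitle

\section{Introduction}

A distance method sees an alignment two sequences at a time. To turn these comparisons into additive distances, it usually needs the distribution of rates across sites. One common choice is a gamma distribution. Another is a small number of rate classes, whose rates and weights are estimated freely \cite{kal, yan}. Since the true distribution is unknown, it is tempting to treat a perfect fit of the corrected distances to a tree as evidence that the tree is right.

Steel \cite{ste} showed that this is unsafe. Under the equal input model, for any two distinct gamma shape parameters, every binary tree with at least four leaves has a neighbor that can produce exactly the same pairwise distributions. The two trees in his construction differ in a single split, however many taxa there are. He closed by asking whether more distant topologies could be confused, and whether the phenomenon extends to the general time-reversible (GTR) model.

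In this paper we keep the gamma distribution on one tree, give the other tree $K$ rate classes, and study both questions as $K$ varies. A distribution with $K$ classes has fewer than $2K$ parameters, so one might expect it to account for $O(K)$ false splits. In fact it can account for a constant times $4^K$ of them, and about $\log_4 n$ classes are enough to make almost every split of an $n$-leaf tree false under the equal input model. When the reciprocal of the shape parameter is an integer, we show that the base $4$ is best possible. For other shapes we show only that a power of $\log n$ classes is needed. For all shapes, we find the order of the number of splits that must survive once $K\ge(1+\delta)\log_4 n$.

The closest earlier work, apart from \cite{ste}, is by Steel, Sz\'ekely and Hendy \cite{ssh}. They showed that, in a two-state model, unrestricted rate distributions can make any two topologies indistinguishable, even from full site patterns. Our results measure, for pairwise data, how complicated the distribution has to be, while the other distribution is held at a prescribed gamma. Baake \cite{baa} gave a pairwise example based on invariable sites, and the inconsistency caused by nonlinear distortion of distances is studied in \cite{mct, sus}.

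There are also positive results. Allman, An\'e and Rhodes \cite{aar} proved that the four-state GTR+$\Gamma$ model is identifiable from triples of taxa. Wu and Susko \cite{wu} showed that pairs suffice within the gamma family, provided the rate matrix has two distinct nonzero eigenvalues and the pairwise distances are not all equal. Theorem~\ref{gtrthm} shows that further eigenvalues give no such protection against logarithmically many free classes. Mossel and Roch \cite{mos} proved identifiability from full site patterns for large trees and a broad nonparametric class of rate distributions, when the branch lengths are bounded above and below.

\section{Definitions and observations}

Let $X$ be a set of $n\ge4$ taxa, and let $\T$ and $\T'$ be binary phylogenetic $X$--trees (see \cite{sem} for background). Branch lengths are always strictly positive, and $l_{ij}$ denotes the length of the path between leaves $i$ and $j$. Each edge of a tree induces a {\em split} of $X$. When counting splits we count only those of interior edges, so a binary tree has $n-3$. The {\em branches} at an interior vertex are the leaf sets of the components left by deleting that vertex.

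Fix an irreducible reversible rate matrix $Q$, used on both trees, and let $\Pi$ be the diagonal matrix of its stationary frequencies. Let $-\lambda_1,\ldots,-\lambda_m$ be the distinct nonzero eigenvalues of $Q$, with spectral projections $E_1,\ldots,E_m$, and let $E_0$ be the projection for the eigenvalue $0$. The equal input model, which includes the Jukes--Cantor model, has $m=1$. If site rates follow a distribution $\D$ with mean $1$ and moment generating function $M_\D$, the joint distribution of the states at $i$ and $j$ is the matrix
$$J_{ij}=\Pi\Big(E_0+\sum_{t=1}^m M_\D(-\lambda_t l_{ij})E_t\Big).$$

We call $(\T,\T')$ {\em $(k,K)$--confusable} if there are branch lengths on the two trees, and a rate distribution $\D'$ supported on at most $K$ points, such that $\T$ with gamma rates of shape $k$ and $\T'$ with rates $\D'$ give the same matrix $J_{ij}$ for all $i,j\in X$.

It is convenient to remove the normalizations. Put
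$$F(x)=(1+x)^{-k}\quad\mbox{and}\quad G(y)=\sum_c p_c e^{-r_cy},$$
where the sum has at most $K$ terms, the $p_c$ are positive, $G(0)=1$, and the $r_c$ are distinct, nonnegative and not all zero. Rescaling a rate distribution is equivalent to rescaling the branch lengths of its tree. Hence $(\T,\T')$ is $(k,K)$--confusable if and only if, for some such $G$, there are branch lengths on $\T$ and $\T'$ whose path lengths $d$ and $d'$ satisfy
\begin{equation}
\label{matchgtr}
F(\lambda_t d_{ij})=G(\lambda_t d'_{ij})\quad\mbox{for all } i,j,t.
\end{equation}
For the equal input model we can absorb $\lambda_1$ as well, and the condition becomes
\begin{equation}
\label{match}
F(d_{ij})=G(d'_{ij})\quad\mbox{for all } i,j.
\end{equation}

For the equal input model, let $\sigma_k(n,K)$ be the smallest number of splits shared by a $(k,K)$--confusable pair of trees on $n$ leaves. Such pairs always exist: as in \cite{ste}, take $\T'=\T$ with $d$ clock-like, and put $d'=k\log(1+d)$ and $G(y)=e^{-y}$.

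We will use three classical facts.

\medskip
\noindent{\bf Fact One} \cite[Part V]{pol}{\bf :} If the $r_c$ are distinct reals and the $P_c$ are nonzero real polynomials, then $\sum_c P_c(y)e^{-r_cy}$ has fewer than $\sum_c(1+\deg P_c)$ real zeros, counted with multiplicity.

\medskip
\noindent{\bf Fact Two:} Let $W$ have a gamma distribution and let $N\ge1$. Each of the following is satisfied by some random variable $W'$ that takes exactly $N$ values, all of them positive and finite:
\begin{itemize}
\item[(a)] $\EE e^{-x_jW'}=\EE e^{-x_jW}$ at prescribed points $0=x_0<x_1<\cdots<x_{2N-1}$;
\item[(b)] $\EE (W')^j=\EE W^j$ for $0\le j<2N$.
\end{itemize}
Part (b) is Gaussian quadrature, which Felsenstein \cite{fel} used to discretize gamma rates. Part (a) is the lower principal representation \cite[Chapter II]{kar} of the law of $e^{-W}$, for the Chebyshev system $\{u^{x_j}\}$ on $[0,1]$. Note that $F(x)=\EE e^{-xW}$ when $W$ has shape $k$ and scale $1$.

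\medskip
\noindent{\bf Fact Three:} Let $\Phi$ be a $C^1$ map between Euclidean spaces of equal dimension, with $\Phi(\theta^*)=0$ and $D\Phi(\theta^*)$ invertible. If continuous maps $\Phi_R$ converge to $\Phi$ uniformly near $\theta^*$, then any neighborhood of $\theta^*$ eventually contains a zero of $\Phi_R$. (Apply Brouwer's theorem to $\theta\mapsto\theta-D\Phi(\theta^*)^{-1}\Phi_R(\theta)$ on a small ball.)

\medskip
For $\theta=(p_1,\ldots,p_N,r_1,\ldots,r_N)$ write $G_\theta(y)=\sum_{c=1}^Np_ce^{-r_cy}$. We call $\theta$ and $G_\theta$ {\em regular} if all coordinates of $\theta$ are positive and the $r_c$ are distinct. The derivative of $G_\theta$ in the direction $(a,b)$ is $\sum_c(a_c-p_cb_cy)e^{-r_cy}$. By Fact One, if $\theta$ is regular and $(a,b)\neq0$, this function has fewer than $2N$ zeros. Thus, for distinct $y_1,\ldots,y_{2N}$, both of the maps
\begin{equation}
\label{maps}
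\theta\mapsto\big(G_\theta(y_j)\big)_{1\le j\le 2N}\quad\mbox{and}\quad\theta\mapsto\big(G^{(j)}_\theta(1)\big)_{0\le j<2N}
\end{equation}
have invertible derivative at every regular $\theta$.

\section{Results}

Our main result describes how the number of shared splits depends on $K$.

\begin{theorem}
\label{mainthm}
Consider an equal input model on two or more states, and let $k>0$, $n\ge4$ and $K\ge1$. Write $\sigma=\sigma_k(n,K)$.
\begin{itemize}
\item[(i)] We always have $\sigma+1\ge (n-2)/(6K-2)$.
\item[(ii)] For each $\delta>0$ there is a constant $C_\delta$, depending only on $\delta$, such that
$$\sigma+1\le C_\delta\,\frac nK\quad\mbox{whenever}\quad(1+\delta)\log_4n\le K\le n.$$
\item[(iii)] If $1/k$ is an integer then $n-3-\sigma\le16K^24^K$. For arbitrary $k$ we have $n-3-\sigma\le4s^22^s$, where $s=\binom{K+3}{4}+1$.
\end{itemize}
\end{theorem}

Moving a few leaves can destroy many splits, and the examples for part (ii) exploit this. The next result shows that the trees can also be far apart in more robust senses, and it allows any reversible rate matrix.

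\begin{theorem}
\label{gtrthm}
Fix an irreducible reversible rate matrix with $m$ distinct nonzero eigenvalues, and let $k>0$. For all integers $q\ge4$ and $n\ge q^2$ there is a $(k,K)$--confusable pair $(\T,\T')$ on $n$ leaves, with $K\le m(\log_4n+25q^4)$, such that:
\begin{itemize}
\item[(a)] $\T$ and $\T'$ share at most $4n/q$ splits;
\item[(b)] any set of leaves on which they induce the same tree has size at most $4n/q$;
\item[(c)] they agree on a proportion at most $\frac13+\frac6q$ of all quartets.
\end{itemize}
Moreover, the distances $l_{ij}$ $(i\ne j)$ on $\T$ can all be placed in any prescribed open interval of positive reals.
\end{theorem}

{\bf Remarks:} Let $1/k$ be an integer, fix $\delta>0$ and let $n\to\infty$. If $K\le(1-\delta)\log_4n$, part (iii) shows that confusable trees share $n-o(n)$ splits. If $K\ge(1+\delta)\log_4n$, part (ii) shows that they may share only $o(n)$. This is the sharp threshold. For general $k$ the second statement still holds, and the first holds for $K\le(\log_2n)^{1/4}$.

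The bound $16K^24^K$ is sharp up to a factor $O(K^2)$. Indeed, for large $K$, Theorem~\ref{gtrthm} with $m=1$, $q=8$ and $n=4^{K-25\cdot8^4}$ gives at least $n/2-3$ unshared splits in each tree. If instead $q$ grows slowly with $n$, the bound in (c) tends to $\frac13$, the expected agreement between two random trees, while $K\le(m+o(1))\log_4n$.

For a practical reading, suppose that sequences evolve on $\T'$ with $K$ rate classes and are analyzed with a gamma correction of shape $k$. As the sequences grow, the corrected distances converge to an exact fit to $\T$.

\medskip
{\em Proof of Theorem~\ref{mainthm}:}

\noindent We begin with parts (i) and (iii). Suppose that (\ref{match}) holds and that $\T$ and $\T'$ share $\sigma$ splits. Let $\Sc$ be their strict consensus tree, obtained from either tree by contracting the edges whose splits are not shared. A {\em polytomy} is a vertex of $\Sc$ of degree at least $4$. The tree $\Sc$ has $\sigma+1$ interior vertices $v$, and summing over them gives
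\begin{equation}
\label{degrees}
\sum_v(\deg v-2)=n-2,\qquad\sum_v(\deg v-3)=n-3-\sigma.
\end{equation}
The following lemma uses the midpoint idea from work on ordinal data \cite{kea}. It is proved in the Appendix, as are the two later lemmas.

\begin{lemma}
\label{ties}
If the leaves $o,a,b$ lie in three different branches at a vertex $v$ of $\Sc$, and $d_{oa}=d_{ob}$, then $v$ has degree $3$.
\end{lemma}

{\bf Part (i):} By (\ref{degrees}), it is enough to show that every vertex of $\Sc$ has degree at most $6K$. Suppose that $v$ has degree $q>6K$, and let $Y$ contain one leaf from each branch at $v$.

Some edge $e$ of $\T$ has at least $q/3$ members of $Y$ on each side: take the largest branch at a vertex where no branch contains more than half of $Y$. Choose such an edge $e'$ in $\T'$ also. The two edges divide $Y$ into a $2\times2$ array of cells, in which each row and each column has at least $q/3$ leaves. Two cells in one row or column cannot both have fewer than $q/6$ leaves. So there are diagonally opposite cells that each have at least $q/6>K$ leaves. Choose sets $A$ and $B$ of size $K+1$, one from each of these cells.

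Both $e$ and $e'$ separate $A$ from $B$. Measuring from their midpoints, we can write $d_{ab}=x_a+x_b$ and $d'_{ab}=y_a+y_b$ for $a\in A$ and $b\in B$. By Lemma~\ref{ties}, the numbers $x_a$ $(a\in A)$ are distinct, and so are the $x_b$ $(b\in B)$. By (\ref{match}),
$$F(x_a+x_b)=\sum_cp_ce^{-r_cy_a}e^{-r_cy_b},$$
so the matrix $[F(x_a+x_b)]$ has rank at most $K$. On the other hand, if $\mu$ is the gamma law with Laplace transform $F$, the integral form of the Cauchy--Binet formula gives
$$\det[F(x_a+x_b)]=\int_{0<u_0<\cdots<u_K}\det[e^{-u_jx_a}]\,\det[e^{-u_jx_b}]\,d\mu(u_0)\cdots d\mu(u_K).$$
By Fact One, neither determinant in the integrand vanishes. The domain is connected, so the integrand has constant sign and the integral is nonzero. This contradiction proves (i).

\medskip
{\bf Part (iii):} Let $s=2K$ if $1/k$ is an integer, and let $s=\binom{K+3}{4}+1$ otherwise. The second expression is never smaller than the first, so it suffices to show that $n-3-\sigma\le4s^22^s$. We need the following count of solutions.

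\begin{lemma}
\label{shift}
For any $h,\kappa>0$, at most $s$ real numbers $y$ satisfy
$$G(y+h)^{-1/k}-G(y)^{-1/k}=\kappa.$$
\end{lemma}

Call $A\subset X$ a {\em side} if some edge of $\Sc$, possibly a pendant one, separates $A$ from $X\setminus A$. For a side $A$ and a leaf $o\notin A$, let $\omega(A)$ be the number of distinct values of $d_{oa}$ with $a\in A$. This does not depend on $o$, and so $\omega$ is monotone under inclusion of sides. We claim that
\begin{equation}
\label{width}
\omega(X\setminus A)\ge2\quad\mbox{implies}\quad\omega(A)\le s.
\end{equation}
To see this, choose $b,b'\notin A$ for which $\kappa=d_{ab'}-d_{ab}$ is positive, and put $h=d'_{ab'}-d'_{ab}$. Neither number depends on $a\in A$, since the split occurs in both trees. By (\ref{match}) we have $1+d_{ij}=G(d'_{ij})^{-1/k}$. Hence $h>0$, and each $y=d'_{ab}$ solves the equation in Lemma~\ref{shift}. Distinct values of $d_{ab}$ give distinct values of $y$, and (\ref{width}) follows.

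Next, if a polytomy has branches $X_1,\ldots,X_q$, then Lemma~\ref{ties} with $o\in X_1$ gives
\begin{equation}
\label{add}
\omega(X\setminus X_1)=\omega(X_2)+\cdots+\omega(X_q)\ge3.
\end{equation}

If $\Sc$ has at most one polytomy, the proof of (i) gives $n-3-\sigma\le6K-3\le4s^22^s$. Otherwise, root $\Sc$ at the midpoint of an edge that separates two polytomies, and let $X_v$ be the set of leaves below a vertex $v$. By (\ref{add}), both sides of the root edge have $\omega\ge3$. By (\ref{width}), both therefore have $\omega\le s$. Fix one of these sides, $A$, and a leaf $o\notin A$.

By (\ref{add}), $\omega(X_v)$ falls by at least $\deg v-2$ when we pass from a polytomy $v$ to any of its children. Consequently
\begin{equation}
\label{path}
\mbox{the polytomies on any one downward path satisfy }\sum(\deg v-3)\le s.
\end{equation}
It remains to cover the polytomies by few downward paths.

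Partition $A$ into at most $s$ sets according to the value of $d_{oa}$. For one such set $Z$, let $\Sc_Z$ be the union of the paths from the root to $Z$. Call a vertex a {\em fork} if it has at least two children in $\Sc_Z$. By Lemma~\ref{ties}, every fork has degree $3$ in $\Sc$. Thus the forks cut $\Sc_Z$ into downward paths, of which at most $2^j$ lie below exactly $j$ forks.

Let $v$ be a polytomy in $\Sc_Z$, and let $u_1,\ldots,u_j$ be the forks above it, listed from the root downward. Choose $z\in Z\cap X_v$, and choose $z_i\in Z$ below the child of $u_i$ that does not lead to $v$. For $i<j$, the side $X_{u_{i+1}}$ separates $z,z_{i+1}$ from $o,z_i$, so
$$d_{zz_{i+1}}+d_{oz_i}<d_{zz_i}+d_{oz_{i+1}}.$$
Since $d_{oz_i}=d_{oz_{i+1}}$, the distances $d_{zz_1},\ldots,d_{zz_j}$ strictly decrease. No $z_i$ lies in $X_v$, so $j\le\omega(X\setminus X_v)\le s$, by (\ref{width}) and (\ref{add}).

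The polytomies in $\Sc_Z$ therefore lie on fewer than $2^{s+1}$ downward paths. Every polytomy lies in some $\Sc_Z$, and the two sides of the root together give at most $2s$ sets $Z$. Now (\ref{degrees}) and (\ref{path}) give $n-3-\sigma\le2s\cdot2^{s+1}\cdot s$, which proves (iii).

\medskip
{\bf Part (ii):} We will construct two trees with very few distinct distances, and then spend one rate class on every two of these distances. The next lemma lets us treat widely separated groups of distances one after another.

\begin{lemma}
\label{scale}
Let $G_0$ be regular with $N$ terms, and let $\beta>0$. Let $y_1,\ldots,y_{2N}$ and $z_1,\ldots,z_{2N'}$ be two lists, each of distinct nonnegative reals. For all sufficiently large $R$ there is a regular $G$ with $N+N'$ terms such that
$$G(y_j)=G_0(y_j)\ \ (j\le2N),\qquad G(R+z_j)=F(R+\beta z_j)\ \ (j\le2N').$$
\end{lemma}

We specify branch lengths by rooting a tree and giving each vertex a real {\em depth} that increases strictly away from the root. The distance between two leaves is then the sum of their depths minus twice the depth of their most recent common ancestor. The root is suppressed at the end.

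We may assume that $\delta\le1$. Put
$$\Delta=\lceil\log_2n\rceil,\qquad I=\lceil4/\delta\rceil,\qquad M=\lceil\Delta/I\rceil.$$
Let $q\ge1$ be an integer with $q+1<n$. The numbers $R>M+4q$ and $H>0$ will be chosen below, in that order.

Divide $X$ into $g=\lceil n/(q+1)\rceil\ge2$ nonempty blocks of size at most $q+1$. Name the leaves of a block $*,1,\ldots,q'$, where $0\le q'\le q$. In $\T$ and $\T'$ respectively, this block forms the rooted caterpillars
$$(*,(1,(2,\ldots,(q'-1,q')\ldots)))\quad\mbox{and}\quad(1,(2,\ldots,(q',*)\ldots)).$$
In both trees, attach the blocks at the leaves of the same balanced rooted binary tree, which we call the backbone. The {\em level} of one of its vertices is the number of edges to its root, so its interior vertices have levels less than $\Delta$.

A proper cluster of a block in $\T$, with at least two leaves, omits $*$. Every such cluster in $\T'$ contains $*$. The complement in $X$ of such a cluster is not a cluster of either tree, since it is neither contained in a block nor a union of blocks. So only the splits of the backbone are shared, and there are at most $2g-3$ of them.

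Assign depths as follows.
\begin{itemize}
\item In both trees, leaf $a$ has depth $2a$ and leaf $*$ has depth $R$.
\item In both trees, the most recent common ancestor of leaves $a<b$ of one block has depth $a/2$.
\item The most recent common ancestor of $a$ and $*$ in one block has depth $0$ in $\T$, and depth $a/2$ in $\T'$.
\item In both trees, an interior backbone vertex of level $\ell$ has depth $-(H+h_\ell)/2$. Here $h_0>\cdots>h_{\Delta-1}$ are taken from the $IM\ge\Delta$ distinct numbers $iR+j$, with integers $0\le i<I$ and $0\le j<M$.
\end{itemize}
All branch lengths are positive. Leaves $a<b$ of one block are at distance $a+2b$ in both trees. Leaves $a$ and $*$ of one block are at distance $R+2a$ in $\T$ and $R+a$ in $\T'$. Leaves of different blocks have the same distance in both trees, and it lies in $H+Z$, where
$$Z=\{iR+j:\ i,j\in\mathbb Z,\ 0\le i<I+2,\ 0\le j<M+4q\}.$$
Thus $G(0)=1$ and (\ref{match}) both hold provided that
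\begin{align}
G(y)&=F(y)&&\mbox{for }y=0,1,\ldots,4q-1,\label{c1}\\
G(R+a)&=F(R+2a)&&\mbox{for }a=1,\ldots,2q,\label{c2}\\
G(H+z)&=F(H+z)&&\mbox{for }z\in Z.\label{c3}
\end{align}

Fact Two (a) gives a regular function with $2q$ terms that satisfies (\ref{c1}). Lemma~\ref{scale}, with $\beta=2$ and $R$ large, gives one with $3q$ terms that satisfies (\ref{c1}) and (\ref{c2}). Now fix $R$, and hence $Z$, and add a point to $Z$ if its size is odd. A second application, with $\beta=1$ and $H$ large, preserves these $6q$ values and gives (\ref{c3}). Since $M\le I^{-1}\log_2n+2$, the final number of terms is at most
\begin{equation}
\label{count}
3q+\tfrac12(I+2)(M+4q)+\tfrac12\le(1+\tfrac\delta2)\log_4n+(3I+10)q.
\end{equation}

Finally, suppose that $(1+\delta)\log_4n\le K\le n$, so that $K-(1+\frac\delta2)\log_4n\ge\delta K/4$. Put $c_\delta=\delta/(12I+40)$ and $q=\lfloor c_\delta K\rfloor$. If $q=0$ then $\sigma+1\le n\le n/(c_\delta K)$. If $q\ge1$ then $q+1\le2c_\delta n<n$, and the right side of (\ref{count}) is at most $K$. Hence
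$$\sigma+1\le2g-2\le\frac{2n}{q+1}\le\frac{2n}{c_\delta K}.$$
This proves (ii) with $C_\delta=2/c_\delta$.
\hfill$\Box$

\medskip
{\em Proof of Theorem~\ref{gtrthm}:}

\noindent We make the conflicting edges very short and absorb their effect into the rate distribution, an idea that goes back to \cite{ssh}. The task is to do this with few distinct distances.

{\bf The trees:} Divide $X$ into $q$ groups whose sizes differ by at most one. Divide each group into blocks of size $q$, with at most one smaller block. The total number of blocks is $g\le n/q+q\le2n/q$. Number the leaves of each block $1,\ldots,q'$, where $q'\le q$.

Each tree has three layers. The top layer is a rooted binary tree with one leaf for each group. At the leaf for a group we attach a balanced backbone, the same in $\T$ and $\T'$, with one leaf for each block of that group. At the leaf for a block we attach the caterpillar $(1,(2,(3,\ldots)))$ in $\T$, and the reversed caterpillar $(q',(q'-1,(q'-2,\ldots)))$ in $\T'$.

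A proper cluster of a block with at least two leaves omits leaf $1$ in $\T$ and contains it in $\T'$. As before, at most $2g-3$ splits are shared, which gives (a). For leaves $a<b<c$ of a block and a leaf $o$ outside it, $\T$ displays $oa|bc$ and $\T'$ displays $oc|ab$. So a set on which the trees agree has at most $\max\{q,2g\}\le4n/q$ leaves, which gives (b).

For (c), fix the top layer of $\T$, and obtain that of $\T'$ by permuting the groups uniformly at random. The trees agree on any quartet from four different groups with probability $\frac13$. We can therefore fix a permutation for which they agree on at most a third of these quartets. Two distinct random leaves lie in one group with probability at most $1/q$, so the other quartets form a proportion at most $6/q$ of the total.

{\bf The branch lengths:} The {\em type} of a leaf consists of its group and its number within its block. There are $q^2$ types. Give them distinct integer weights in $[0,U]$, where $U=8q^4$, so that different unordered pairs of types have different weight sums. The Erd\H{o}s--Tur\'an set $\{2pa+(a^2\bmod p):0\le a<p\}$, for a prime $p\in[q^2,2q^2]$, provides such weights \cite{erd}. Let $w_i$ be the weight of the type of leaf $i$.

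Put $\Delta=\lceil\log_2n\rceil$ and $H=U+\Delta$, and let $P\ge1$ and $0<\epsilon<1/q$. Measure levels from the root of the top layer or of the backbone concerned, and assign depths as follows.
\begin{itemize}
\item An interior vertex of level $\ell$ has depth $\epsilon\ell$ in the top layer, and depth $H+\ell/2$ in a backbone.
\item The most recent common ancestor of leaves $a<b$ of one block has depth $2H+\epsilon a$ in $\T$, and depth $2H+\epsilon(q-b)$ in $\T'$.
\item Leaf $i$ has depth $2H+P+w_i$.
\end{itemize}
All branch lengths are positive. As $\epsilon\to0$, the distances $d_{ij}$ and $d'_{ij}$ have the common limit
$$2P+w_i+w_j+\begin{cases}0,&\mbox{if $i,j$ are in one block;}\\2H-\ell,&\mbox{if they meet at level $\ell$ of a backbone;}\\4H,&\mbox{if they are in different groups.}\end{cases}$$
The three cases occupy disjoint ranges, and the number of distinct limits is $D\le\Delta+6U+2$.

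In the middle case, $d_{ij}$ and $d'_{ij}$ both equal the limit. In the other two cases the limit determines the pair of types, and this determines both distances. So for each limit $u$ there are functions $x_u(\epsilon)$ and $y_u(\epsilon)$, both tending to $u$, such that $d_{ij}=x_u(\epsilon)$ and $d'_{ij}=y_u(\epsilon)$ for {\em every} pair of leaves with limit $u$.

As $P\to\infty$, the ratio of any two limits tends to $1$. Fix $P$ so large that the $mD$ numbers $\lambda_tu$ are distinct, and that a common multiple of all the limits lies in the prescribed interval. After scaling both trees by one factor, we may assume that the path lengths $l_{ij}=kd_{ij}$ lie in that interval for small $\epsilon$.

{\bf The rate classes:} Let $K=\lceil(mD+1)/2\rceil$, so that $K\le m(\log_4n+25q^4)$. Form a list of $2K$ distinct points from $0$, the numbers $\lambda_tu$, and one spare positive point if needed. By Fact Two (a), some regular $G_{\theta^*}$ with $K$ terms equals $F$ at these points. Consider the $2K$ equations
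$$G_\theta(0)=1,\qquad G_\theta(\lambda_ty_u(\epsilon))=F(\lambda_tx_u(\epsilon))\quad\mbox{for all }t,u,$$
together with $G_\theta=F$ at the spare point, if there is one. At $\epsilon=0$ they are solved by $\theta^*$, and their derivative there is invertible by (\ref{maps}). Fact Three gives a regular solution for all small $\epsilon>0$. This solution satisfies (\ref{matchgtr}), as required.
\hfill$\Box$

\section{Concluding comments}

The single false split of \cite{ste} can be multiplied cheaply because a rate distribution acts on the values of the distances, and cannot see how often each value occurs. In the examples for Theorem~\ref{gtrthm}, doubling the number of blocks adds just one distance. Under the equal input model each rate class pays for two distances, and this is the source of the base $4$.

The examples also apply when neither tree has gamma rates. In both constructions the numbers $\lambda_td_{ij}$ $(i\ne j)$ take at most $2K-1$ values. By Fact Two (a), the gamma distribution can be replaced by one with $K$ classes without changing any $J_{ij}$. Our proofs of Theorem~\ref{mainthm}(i) and (iii) do use the gamma distribution, and we do not know whether their analogues hold when both trees have $K$ classes.

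These are worst-case statements. The trees are built on balanced backbones, and the classes have free rates and weights, unlike the equally weighted categories of the usual discrete gamma model. Theorem~\ref{mainthm}(ii) uses very long branches. Theorem~\ref{gtrthm} allows moderate pairwise distances but uses very short interior edges. It would be useful to know how the bounds change when all branch lengths lie in a fixed interval, as in \cite{mos}.

We have located the threshold exactly only when $1/k$ is an integer. This assumption enters solely through Lemma~\ref{shift}, and a bound of $(2+o(1))K$ in that lemma would extend the threshold to every shape parameter.

\section{Appendix}
{\bf Proofs of Lemmas~\ref{ties}, \ref{shift} and \ref{scale}.}

\medskip
{\em Proof of Lemma~\ref{ties}.}
Let $u$ be the median of $o,a,b$ in $\T$. Since $d_{oa}=d_{ob}$, it is the midpoint of the path from $a$ to $b$. As $\T$ is binary with positive branch lengths, the three branches at $u$ are
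$$\{x:d_{xa}<d_{xb}\},\qquad\{x:d_{xa}>d_{xb}\},\qquad\{x:d_{xa}=d_{xb}\}.$$
The functions $F$ and $G$ are strictly decreasing, so by (\ref{match}) these sets are unchanged when $d$ is replaced by $d'$. In particular $d'_{oa}=d'_{ob}$, and the same sets are the branches at the median of $o,a,b$ in $\T'$. None of the edges at $u$ is therefore contracted in forming $\Sc$. So the median of $o,a,b$ in $\Sc$, which is $v$, has degree $3$.
\hfill$\Box$

\medskip
{\em Proof of Lemma~\ref{shift}.}
We may assume that $G$ has exactly $K$ terms. Put $\alpha=1/k$, and let $r_{\max}>0$ be the largest of the $r_c$.

Suppose first that $\alpha$ is an integer, and that $y_0,\ldots,y_{2K}$ are distinct solutions. At each solution we have $\kappa G(y+h)^\alpha<1$ and
\begin{equation}
\label{series}
G(y)=G(y+h)\big(1-\kappa G(y+h)^\alpha\big)^{-k}=\sum_{j\ge0}b_jG(y+h)^{1+j\alpha},
\end{equation}
where $b_j=\binom{k+j-1}{j}\kappa^j>0$. Choose $a_0,\ldots,a_{2K}$, not all zero, so that $V(r)=\sum_ia_ie^{-ry_i}$ satisfies the $2K$ linear conditions $V(r_c)=V'(r_c)=0$. By Fact One these zeros are exactly double, and $V$ has no others. After changing sign if necessary, $V$ is positive except at the $r_c$.

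Multiply (\ref{series}) at $y=y_i$ by $a_i$ and sum over $i$. The left side becomes $\sum_cp_cV(r_c)=0$. On the right, $1+j\alpha$ is a positive integer, so $G(y+h)^{1+j\alpha}$ is a combination of exponentials $e^{-ry}$ with positive coefficients. The $j$th term therefore becomes a positive combination of values of $V$, and is nonnegative. The term with $j=1$ includes the value $V((1+\alpha)r_{\max})>0$. This is a contradiction, so there are at most $2K$ solutions.

Now let $\alpha$ be arbitrary, and suppose that there are $N\ge2$ distinct solutions. Put $\varphi=G^{-\alpha}$. Then $\varphi'>0$ on the whole real line, and
$$\psi:=(\log\varphi')'=\frac{G''}{G'}-(1+\alpha)\frac{G'}{G}.$$
By Rolle's theorem, $\log\varphi'(y+h)-\log\varphi'(y)$ has at least $N-1$ zeros, and so $\psi(y+h)-\psi(y)$ has at least $N-2$.

The last function is not identically zero. If it were, $\psi$ would be periodic, and since $\psi(y)\to\alpha r_{\max}$ as $y\to-\infty$, it would be a positive constant. Then $\varphi'$ would be strictly increasing, which is impossible when $N\ge2$.

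Multiplying $\psi(y+h)-\psi(y)$ by $G(y)G'(y)G(y+h)G'(y+h)$ thus gives a nonzero combination of exponentials $e^{-ry}$. Each $r$ is a sum of four of the $r_c$, with repetition allowed, and there are at most $\binom{K+3}{4}$ such sums. Fact One gives $N-2\le\binom{K+3}{4}-1$.
\hfill$\Box$

\medskip
{\em Proof of Lemma~\ref{scale}.}
Write $G_0=G_{\theta^*}$. Let $W$ be gamma distributed with shape $k$ and scale $\beta$, and for $u$ near $1$ put
$$f(u)=\EE e^{-(u-1)W}=(1+\beta(u-1))^{-k}.$$
Take $W'$ with $N'$ values as in Fact Two (b). Then $G_{\eta^*}(u):=\EE e^{-(u-1)W'}$ is regular, and its derivatives of orders $0,\ldots,2N'-1$ at $u=1$ agree with those of $f$.

We look for $G$ in the form
$$G(y)=G_\theta(y)+R^{-k}G_\eta(y/R),$$
with $(\theta,\eta)$ near $(\theta^*,\eta^*)$. Put $u_j=1+z_j/R$ and
$$E_R(u)=G_\eta(u)+R^kG_\theta(Ru)-\big(R^{-1}+1+\beta(u-1)\big)^{-k}.$$
The condition $G(R+z_j)=F(R+\beta z_j)$ says exactly that $E_R(u_j)=0$. In terms of divided differences, the conditions of the lemma are therefore equivalent to the system
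\begin{align*}
G_\theta(y_j)+R^{-k}G_\eta(y_j/R)-G_0(y_j)&=0&&(1\le j\le2N),\\
j!\,E_R[u_1,\ldots,u_{j+1}]&=0&&(0\le j<2N').
\end{align*}

Near $\theta^*$ the rates in $\theta$ are bounded away from zero. Hence $R^kG_\theta(Ru)$ and each of its derivatives in $u$ tend to zero as $R\to\infty$, uniformly for $\theta$ near $\theta^*$ and $u$ near $1$. Also $j!\,E_R[u_1,\ldots,u_{j+1}]=E_R^{(j)}(\xi)$ for some $\xi$ in the convex hull of the nodes, and all the nodes tend to $1$. So the left sides of the system converge, uniformly near $(\theta^*,\eta^*)$, to
$$G_\theta(y_j)-G_0(y_j)\quad\mbox{and}\quad G_\eta^{(j)}(1)-f^{(j)}(1).$$
These vanish at $(\theta^*,\eta^*)$. Their derivative there is block diagonal, and is invertible by (\ref{maps}).

By Fact Three, the system has a solution with $\theta$ and $\eta$ regular for all large $R$. The $N'$ new rates are positive and of order $1/R$, so for large $R$ they differ from the rates in $\theta$. Thus $G$ is regular with $N+N'$ terms.
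\hfill$\Box$

\end{document}
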